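\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\om}{\omega}
\newcommand{\lm}{\langle m\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Anisotropic functional deconvolution with long-memory noise:\\ faster minimax rates for kernels with a variable delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study functional deconvolution with fractional Brownian sheet noise under the $L^p$-risk, $1\le p\le\infty$, over Besov balls of mixed smoothness. The known convergence rates involve the kernel only through its degree of ill-posedness. We show that they describe only the least favourable kernels. When the kernel contains a delay that varies from profile to profile, the minimax rate can be faster by a power of the noise level, and it depends on the order of the stationary points of the delay. In two dimensions we find the minimax exponent for every smooth delay. There are seven regimes in place of the three known ones. For delays of finite type, which include all analytic delays, an adaptive estimator matches the lower bound up to a constant inside each regime, and up to a logarithmic factor on the boundaries between regimes. The results are extended to functions of $r>2$ variables.

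\medskip
\noindent{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62G08}
\end{abstract}

\section{Introduction.}

Suppose that a periodic function $f$ on $U=[0,1]^2$ is blurred along each profile $x$ by a known real kernel $g$, periodic in $t$, and that one observes
\begin{equation}\label{model}
dY(t,x)=(g*f)(t,x)\,dt\,dx+\varepsilon^{\overline\alpha}\,dB^\alpha(t,x),\qquad
(g*f)(t,x)=\int_0^1f(s,x)g(t-s,x)\,ds .
\end{equation}
The noise $B^\alpha$ is a fractional Brownian sheet with Hurst indices $1-\alpha_l/2$, where $\alpha_1,\alpha_2\in(0,1]$, and $\overline\alpha$ is the mean of the $\alpha_l$. We write
\[
n=\varepsilon^{-2\overline\alpha},\qquad b_l=1-\alpha_l .
\]
Thus $n$ is the effective sample size, and $dB^\alpha$ has spectral density proportional to $|\xi_1|^{-b_1}|\xi_2|^{-b_2}$. The task is to recover $f$ as $n\to\infty$.

Wavelet methods for deconvolution go back to Donoho (1995) and Johnstone et al.\ (2004). They were adapted to long-memory noise by Wang (1997) and Wishart (2013), and to multivariate convolutions by Wishart (2019). Functional deconvolution was introduced by Pensky and Sapatinas (2009). For white noise, model \eqref{model} was analysed by Benhaddou et al.\ (2013) under the $L^2$-risk and by Benhaddou (2017a) under the $L^p$-risk. The standard condition on the kernel, (3.5) in the former paper, is that the Fourier coefficients $g_m(x)$ of $g(\cdot,x)$ satisfy
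\begin{equation}\label{modulus}
|g_m(x)|\asymp\lm^{-\nu}\quad\text{uniformly in $m$ and $x$},\qquad \lm=1+|m| .
\end{equation}

The work closest to ours is Benhaddou and Liu (2018a), where model \eqref{model} itself is treated for $1\le p<\infty$. Their Theorems 1 and 2 give three convergence regimes, with upper and lower bounds that differ by logarithmic factors. Related papers deal with an unknown kernel (Benhaddou and Liu (2018b)) and with long memory inside independent profiles (Benhaddou (2017b, 2019)). When the kernel is known, it enters all these rates only through $\nu$.

Our purpose is to show that $\nu$ does not determine the minimax rate once the noise has long memory \emph{across} profiles, and to find the rate. Consider $g(t,x)=g^0(t-\tau(x))$, a pulse that reaches profile $x$ with delay $\tau(x)$. Such delays, typically linear or hyperbolic, are known in seismology as moveout (see Yilmaz (2001)). The delay is invisible in \eqref{modulus}. However, it shifts the $m$th Fourier component of the signal by a spatial frequency of size $|m\tau'(x)|$, into a region where the noise is weak. This gain disappears at the stationary points of $\tau$, so the problem becomes spatially inhomogeneous.

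We obtain the minimax exponent as an explicit function of the order $\kappa$ of the flattest stationary point. A constant delay corresponds to $\kappa=\infty$ and gives the exponents of Benhaddou and Liu (2018a). If $\kappa<\infty$ and $\alpha_2<1$, the rate is polynomially faster, unless it is dictated by the variable $x$ alone. Inside each regime our bounds agree up to constants. On the boundaries between regimes we find the exponent but not the power of the logarithm.

Several of our tools are borrowed. Division by $g_m(x)$ in the Fourier domain is as in Benhaddou et al.\ (2013). Thresholds that depend on the distance to a singular point appear, for vanishing amplitudes or design densities, in Pensky (2013), Antoniadis et al.\ (2014) and Benhaddou (2019). Multiscale local polynomial approximation is classical (DeVore and Popov (1988)), as is the method of non-stationary phase (Stein (1993), Chapter VIII). Our threshold rule is a variant of the false discovery rate rule of Abramovich et al.\ (2006); see Johnstone and Paul (2013) for levelwise adaptation in inverse problems. We compare it with thresholds that grow away from a critical level, an idea of Delyon and Juditsky (1996).

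The estimator is built in Section 2. Section 3 states the lower and upper bounds, and Section 4 gives examples. Section 5 treats functions of $r$ variables. All proofs are in Section 6.

\section{Estimation Algorithm.}

Until Section 5 the dimension is $r=2$, but we keep the letter $r$ in formulas that hold in general. For a vector, $|\cdot|$ is the $\ell_1$-norm. Put $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$; everywhere else $\pi$ is a Besov index. For a function $h$ on $U$ let $h_m(x)=\int_0^1h(t,x)\chi(-mt)\,dt$.

\medskip\noindent
{\bf Assumption A.1.} For some $\nu>0$ and a real $\tau\in C^\infty[0,1]$,
\begin{equation}\label{kernel}
g_m(x)=\lm^{-\nu}u_m(x)\chi(-m\tau(x)).
\end{equation}
Here $\inf_{m,x}|u_m(x)|>0$, and the $u_m$ and their derivatives up to order $r$ are bounded uniformly in $m$ and $x$.

\medskip\noindent
{\bf Assumption A.2.} The delay has finite type: $\tau'=PW$, where $P$ is a real polynomial and $W\in C^\infty[0,1]$ has no zeros.

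\medskip
Equivalently, $\tau$ is constant or $\tau'$ has no zero of infinite order. If $\tau$ is constant, put $\kappa=\infty$ and $Z=\{0\}$. Otherwise let $\kappa-1\ge0$ be the largest multiplicity of a zero of $P$ in $[0,1]$, and let $Z$ consist of these zeros and the point $0$. Thus $\kappa=1$ for a non-constant linear delay, and $\kappa=2$ for a hyperbola with its apex in $[0,1]$.

In the variable $t$ we use the periodized Meyer wavelets $\psi_{j_1,k_1}$, $j_1\ge0$, $0\le k_1<2^{j_1}$, with Fourier coefficients $\psi_{j_1,k_1,m}$. The constant function is counted as a second element of level $0$.

In the variable $x$ we use local polynomial fits that avoid $Z$. Fix an integer $R\ge1$ and a smooth function $\phi\ge0$, $\phi\not\equiv0$, with compact support in $(0,1)$. Let $\phi_I(x)=\phi((x-\min I)/|I|)$. Cut each closed dyadic interval $I\subset[0,1]$ into $\#Z+1$ equal parts, and let $I^*$ be a part with no point of $Z$ in its interior. Let $\Pi_Ih$ be the least squares polynomial of degree less than $R$ for $h$ with weight $\phi_{I^*}$. Let $I^+$ be the dyadic parent of $I$. For $I=[0,1]$ we read $\Pi_{I^+}$ as $0$ and the set $I^+$ as $I$. Define smooth functions $\varphi_{I,d}$ by the identity
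\[
(\Pi_Ih-\Pi_{I^+}h)\,\II_I=\sum_{d=0}^{R-1}\Big(\int h\,\varphi_{I,d}\Big)\zeta_{I,d},\qquad
\zeta_{I,d}(x)=\Big(\frac{x-\min I}{|I|}\Big)^d\II_I(x).
\]

For $j=(j_1,j_2)$, let $\Omega_j$ be the set of indices $\om=(j_1,k_1,I,d)$ with $|I|=2^{-j_2}$, and put
\begin{equation}\label{coef}
\Psi_\om=2^{-j_1/2}\psi_{j_1,k_1}(t)\zeta_{I,d}(x),\qquad
\beta_\om=2^{j_1/2}\int_Uf(t,x)\psi_{j_1,k_1}(t)\varphi_{I,d}(x)\,dt\,dx .
\end{equation}
Lemma \ref{lem:coef} below shows that $f=\sum_\om\beta_\om\Psi_\om$. By Parseval's identity, the real Gaussian variable
\begin{equation}\label{emp}
\tilde\beta_\om=\int_Uh^\om\,dY,\qquad
h^\om(t,x)=2^{j_1/2}\varphi_{I,d}(x)\sum_m\frac{\psi_{j_1,k_1,m}}{\overline{g_m(x)}}\,\chi(mt),
\end{equation}
has mean $\beta_\om$.

The \emph{depth} of an interval $I$ of length $2^{-j_2}$ is the largest integer $i_2\in[0,j_2]$ with $\dist(I,Z)\le2^{-i_2}$. At most $4\,\#Z\,2^{j_2-i_2}$ such intervals have depth $i_2$. For $i=(0,i_2)$, the \emph{block} $G_{j,i}$ consists of the $\om\in\Omega_j$ whose interval has depth $i_2$. With $C_0=8R\,\#Z$,
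\[
\#G_{j,i}\le N_{j,i}:=C_02^{|j|-|i|}.
\]
The noise level in a block is governed by
\begin{equation}\label{D}
D(j,i)=(2\nu+\alpha_1)j_1+j_2-b_2M_2,\qquad M_2=\max\{j_2,\ j_1-(\kappa-1)i_2\},
\end{equation}
where $M_2=j_2$ if $\kappa=\infty$. The second entry of the maximum is the gain from the delay.

\begin{lemma}\label{lem:var}
There is a constant $C_1$, depending only on the kernel, $\alpha$, $R$ and $\phi$, with the following property. Put $\sigma_{j,i}^2=C_1n^{-1}2^{D(j,i)}$ and $z_\om=(\tilde\beta_\om-\beta_\om)/\sigma_{j,i}$ for $\om\in G_{j,i}$. Then $\Var z_\om\le1$. Moreover, the covariance matrix $\Sigma$ of $(z_\om)_{\om\in G_{j,i}}$ has operator norm
\[
\|\Sigma\|\le CN_{j,i}^{1-\alpha_*/r},\qquad \alpha_*=\min_{l\ge2}\alpha_l .
\]
\end{lemma}

Fix $s_0>0$ and $\gamma>0$, and set $J=\lceil s_0^{-1}\log_2n\rceil$ and $\Lambda=\lceil\gamma\sqrt{\ln n}\,\rceil$. Call a block \emph{large} if $|j|-|i|\ge(\ln n)^{2/3}$. In a large block, let $\hat\lambda_{j,i}$ be the smallest integer $\lambda\in[2,\Lambda)$ such that
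\begin{equation}\label{rule}
\#\{\om\in G_{j,i}:|\tilde\beta_\om|>4\lambda\sigma_{j,i}\}>2N_{j,i}e^{-\lambda}.
\end{equation}
Put $\hat\lambda_{j,i}=\Lambda$ if there is no such integer or if the block is not large. For the $L^\infty$-risk, put $\hat\lambda_{j,i}=\Lambda$ in all blocks. The estimator is
\begin{equation}\label{est}
\widehat f=\sum_{|j|\le J}\ \sum_i\ \sum_{\om\in G_{j,i}}\tilde\beta_\om\,\II\big(|\tilde\beta_\om|>4\hat\lambda_{j,i}\sigma_{j,i}\big)\Psi_\om .
\end{equation}

\section{Convergence rates and asymptotic optimality.}

Let $1\le p,\pi,q\le\infty$ and $\delta=1/\pi-1/p$, and write $\delta_+=\max\{\delta,0\}$.

\medskip\noindent
{\bf Assumption A.3.} The function $f$ lies in the Besov ball
\[
B^s_{\pi,q}(A)=\Big\{f\in L^2(U):\ \Big\|\Big(2^{s\cdot j+(1/2-1/\pi)|j|}\,\|(\theta_{j,k})_k\|_{\ell_\pi}\Big)_j\Big\|_{\ell_q}\le A\Big\},
\]
where $\theta_{j,k}$ are the coefficients of $f$ in the tensor product Meyer basis, and $\min_ls_l>\delta_+$.

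\medskip
Up to an equivalent norm, this is the ball used by Benhaddou and Liu (2018a). For $p<\infty$, their condition $\min_ls_l\ge\max\{1/\pi,1/2\}$ implies ours. Define
\[
\mathcal R(\tilde f)=\sup_{f\in B^s_{\pi,q}(A)}\big(\EE\|\tilde f-f\|_p^p\big)^{1/p},\qquad
\mathcal R^*=\inf_{\tilde f}\mathcal R(\tilde f),
\]
with $\EE\|\tilde f-f\|_\infty$ inside the supremum if $p=\infty$. Their risk is the $p$th power of ours. The constants $c$ and $C$ do not depend on $n$, $A$ or $f$, and asymptotic statements hold for fixed $A$ and all large $n$.

Each regime is described by a pair $(S,T)$ and corresponds to the exponent $S/T$. The one-dimensional problems give the four pairs
\[
\mathbf t=(s_1,\,2s_1+2\nu+\alpha_1),\quad \mathbf x=(s_2,\,2s_2+\alpha_2),\quad
\mathbf t'=\mathbf t-(\delta,2/\pi),\quad \mathbf x'=\mathbf x-(\delta,2/\pi).
\]
The seven regimes are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}\small
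\begin{tabular}{|c|l|l|l|l|}
\hline
&type&pair&$S$&$T$\\ \hline
1&dense&$\mathbf x$&$s_2$&$2s_2+\alpha_2$\\
2&dense&$\mathbf t+\mathbf x'/\kappa$&$s_1+\frac{s_2-\delta}{\kappa}$&$2s_1+2\nu+\alpha_1+\frac1\kappa(2s_2-\frac2\pi+\alpha_2)$\\
3&dense&$\mathbf t-(0,b_2)$&$s_1$&$2s_1+2\nu+\alpha_1+\alpha_2-1$\\
4&dense&$\mathbf t+\mathbf x$&$s_1+s_2$&$2s_1+2s_2+2\nu+\alpha_1+\alpha_2$\\ \hline
5&sparse&$\mathbf x'$&$s_2-\delta$&$2s_2-\frac2\pi+\alpha_2$\\
6&sparse&$\mathbf t'+\mathbf x'/\kappa$&$s_1-\delta+\frac{s_2-\delta}{\kappa}$&$2s_1-\frac2\pi+2\nu+\alpha_1+\frac1\kappa(2s_2-\frac2\pi+\alpha_2)$\\
7&sparse&$\mathbf t'-(0,b_2)$&$s_1-\delta$&$2s_1-\frac2\pi+2\nu+\alpha_1+\alpha_2-1$\\ \hline
\end{tabular}
\end{center}
If $\kappa=\infty$, put $1/\kappa=0$ and delete rows 3, 4 and 7. If $p=\infty$, delete the dense rows. Define $\rho=\rho_\kappa$ by
\begin{equation}\label{rho}
1/\rho=\max T/S ,
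\end{equation}
where the maximum is over the remaining rows. A regime is \emph{active} if it attains the maximum.

\begin{theorem}\label{th:low}
Under Assumptions A.1--A.3, $\mathcal R^*\ge cA(A^2n)^{-\rho}$. If a sparse regime is active, then $\mathcal R^*\ge cA(A^2n/\ln n)^{-\rho}$.
\end{theorem}

For the upper bound we need control of the coefficients \eqref{coef} and of the noise.
For $G\subset\Omega_j$ write $\|a\|_{p,G}=(2^{-|j|}\sum_{\om\in G}|a_\om|^p)^{1/p}$, with the maximum if $p=\infty$.

\begin{lemma}\label{lem:coef}
Uniformly in $j$, $\|\sum_{\om\in\Omega_j}a_\om\Psi_\om\|_p\asymp\|a\|_{p,\Omega_j}$. If Assumption A.3 holds and $s_l<R$ for $l\ge2$, then
\[
\|\beta\|_{\pi,\Omega_j}\le C_2A2^{-s\cdot j}\qquad\text{and}\qquad f=\sum_j\sum_{\om\in\Omega_j}\beta_\om\Psi_\om\ \text{ in }L^p .
\]
\end{lemma}

\begin{lemma}\label{lem:dev}
Let $\mathcal E$ be the event that, at the levels $|j|\le J$, all $|z_\om|\le2\Lambda$ and every large block satisfies
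\[
\#\{\om\in G_{j,i}:|z_\om|>2\lambda\}\le N_{j,i}e^{-\lambda}\quad\text{for all integers }\lambda\ge2 .
\]
If $\gamma$ is large enough in terms of $s_0$, then $\Pr(\mathcal E^c)\le n^{-\gamma}$ for all large $n$.
\end{lemma}

\begin{theorem}\label{th:up}
Let Assumptions A.1--A.3 hold with $s_2<R$ and $\min_ls_l\ge\delta_++s_0$. If $\gamma$ is large enough in terms of $p$, $\nu$ and $s_0$, then the estimator \eqref{est} satisfies
\[
\mathcal R(\widehat f)\le CA\begin{cases}
(A^2n)^{-\rho}&\text{if exactly one regime is active and it is dense},\\
(A^2n/\ln n)^{-\rho}&\text{if exactly one regime is active and it is sparse},\\
(A^2n/\ln n)^{-\rho}(\ln n)^4&\text{in all cases}.
\end{cases}
\]
In the first two cases, therefore, $\mathcal R(\widehat f)\asymp\mathcal R^*$.
\end{theorem}

\begin{corollary}\label{cor}
(i) Let $\kappa<\infty$. Then $\rho_\kappa\ge\rho_\infty$. The inequality is strict if and only if $\alpha_2<1$ and neither regime 1 nor regime 5 is active for $\kappa=\infty$.

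(ii) For every measurable kernel satisfying \eqref{modulus}, the estimator built with $\kappa=\infty$ and $Z=\{0\}$ obeys the bounds of Theorem \ref{th:up} for $\kappa=\infty$.

(iii) If Assumptions A.1 and A.3 hold and $\tau'$ has a zero of infinite order, then $\mathcal R^*=n^{-\rho_\infty+o(1)}$. Hence the minimax exponent is determined for every smooth delay.
\end{corollary}

\begin{remark}\rm
The estimator does not use $s$, $\pi$, $q$ or $A$. It adapts over the range in Theorem \ref{th:up}, and $R$ and $s_0$ are arbitrary.
\end{remark}

\begin{remark}\rm
For $\kappa=\infty$, rows 1, 2 and 6 are the three exponents of Benhaddou and Liu (2018a). Inside these regimes, Theorems \ref{th:low} and \ref{th:up} close their logarithmic gap. By Corollary \ref{cor}, $\rho_\infty$ is the worst exponent compatible with \eqref{modulus}, but a lower bound with this exponent does not follow from \eqref{modulus} alone.
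\end{remark}

\begin{remark}\label{rem:mult}\rm
Benhaddou and Liu (2018a) state their kernel condition for bivariate Fourier coefficients, and they compute with the operator as a Fourier multiplier $\tilde g(m_1,m_2)$ of modulus of order $\langle m_1\rangle^{-\nu}$. The convolution in \eqref{model} is such a multiplier only if $g$ does not depend on $x$. If $g*f$ is replaced by any real multiplier operator of this kind, Theorems \ref{th:low} and \ref{th:up} hold with $\kappa=\infty$; see Section 6.3. So that formulation is covered as well.
\end{remark}

\begin{remark}\label{rem:log}\rm
We do not claim that the factor $(\ln n)^4$ is sharp, and it is larger than the boundary factors stated by Benhaddou and Liu (2018a). Some extra factor is necessary. Take $g_m=\lm^{-\nu}$, $\pi=q=\infty$, $2\le p<\infty$ and $s_1/(2\nu+\alpha_1)=s_2/\alpha_2$. Section 6.3 shows that $\mathcal R^*\ge cA(A^2n)^{-\rho}(\ln n)^{1/2}$, while $\rho<1/2$. For large $p$ this also exceeds the factor $(\ln n)^{\rho+1/p}$ stated there.
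\end{remark}

\section{Examples.}

Let $g(t,x)=g^0(t-\tau(x))$, where $g^0$ is the periodic extension of $e^{-t}$, $0\le t<1$. Assumption A.1 holds with $\nu=1$. Take $\alpha_1=\alpha_2=1/2$. The following values of \eqref{rho} compare a constant delay with the hyperbola $\tau(x)=\sqrt{1+(x-1/2)^2}$, for which $\kappa=2$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
$p=\pi$&$(s_1,s_2)$&$\rho_\infty$&$\rho_2$&active regime for $\kappa=2$\\ \hline
2&$(1,1)$&$2/9$&$1/4$&3\\
2&$(4,1)$&$8/21$&$5/13$&4\\
8&$(2,1)$&$4/13$&$20/61$&2\\
$\infty$&$(2,1)$&$4/13$&$10/31$&6\\ \hline
\end{tabular}
\end{center}
In the first line, the minimax mean squared error drops from $n^{-4/9}$ to $n^{-1/2}$, although $|g_m(x)|$ is unchanged. In the second, the hardest functions oscillate at the same scale in both variables. In the last two, they live in a strip around the apex whose width is the square root of their scale in $t$. The last three exponents depend on $s_1$ and $s_2$ together, which does not happen inside any regime for a constant delay.

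\section{The $r$-dimensional case: estimation, convergence rates and asymptotic optimality.}

Now let $U=[0,1]^r$ and $x=(x_2,\dots,x_r)$ in \eqref{model}, with noise parameters $\alpha_1,\dots,\alpha_r\in(0,1]$. Assumptions A.1 and A.3 are unchanged, with $\tau\in C^\infty([0,1]^{r-1})$. Assumption A.2 is replaced by the following.

\medskip\noindent
{\bf Assumption A.4.} For $l=2,\dots,r$, one has $\partial_l\tau(x)=P_l(x_l)W_l(x)$, where $P_l$ is a real polynomial and $W_l\in C^\infty([0,1]^{r-1})$ has no zeros.

\medskip
This covers $\tau=\Theta(\sum_l\tau_l(x_l))$ with analytic $\tau_l$ and smooth $\Theta$ such that $\Theta'$ has no zeros. In particular, it covers planes and hyperboloids of revolution. Define $\kappa_l$ and $Z_l$ from $P_l$ as before, with $\kappa_l=\infty$ if $P_l\equiv0$.

Carry out the construction of Section 2 in each variable $x_l$. Then $I=(I_2,\dots,I_r)$ and $d=(d_2,\dots,d_r)$, the functions $\varphi_{I,d}$ and $\zeta_{I,d}$ are tensor products, and $i=(0,i_2,\dots,i_r)$ is the vector of depths. Put $C_0=2\prod_{l\ge2}(4R\,\#Z_l)$ and
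\begin{equation}\label{Dr}
D(j,i)=(2\nu+\alpha_1)j_1+\sum_{l\ge2}(j_l-b_lM_l),\qquad M_l=\max\{j_l,\ j_1-(\kappa_l-1)i_l\},
\end{equation}
with $M_l=j_l$ if $\kappa_l=\infty$. The estimator is again \eqref{est}, and Lemmas \ref{lem:var}--\ref{lem:dev} hold as stated.

Let $\mathcal C$ be the cone of real vectors $v=(j,i,w)$ with $i_1=0$, $0\le i\le j$ coordinatewise, and $|i|\le w\le|j|$. Such a vector describes a signal of level $j$ and depth $i$ that occupies a set of measure $2^{-w}$. Put
\[
S(v)=s\cdot j-\delta w,\qquad T(v)=2s\cdot j-2w/\pi+D(j,i).
\]
By Assumption A.3, $S>0$ on $\mathcal C\setminus\{0\}$. Let
\[
\mathcal A_l=\{(0,0),\ (1,0),\ (1/\kappa_l,1/\kappa_l)\}\ \text{ if }\kappa_l<\infty,\qquad \mathcal A_l=\{(0,0)\}\ \text{ if }\kappa_l=\infty .
\]
Call $(j,i)$ a \emph{base point} in either of two cases, where $e_l$ is the $l$th unit vector:
\begin{itemize}
\item $j_1=1$ and $(j_l,i_l)\in\mathcal A_l$ for all $l\ge2$;
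\item $j=e_l$ and $i\in\{0,e_l\}$ for some $l\ge2$.
\end{itemize}
Let $\mathcal V$ be the finite set of all $(j,i,w)$ such that $(j,i)$ is a base point and $w\in\{|i|,|j|\}$. A point of $\mathcal V$ is \emph{sparse} if $w=|j|$, and \emph{dense} otherwise. If $p=\infty$, remove the dense points from $\mathcal V$. Define $1/\rho=\max_{\mathcal V}T/S$, and call the maximizers \emph{active}.

We have $T=2S+\alpha_2$ at $(e_2,0,0)$, and also at $(e_2,0,1)$ if $p=\infty$. Hence $0<\rho<1/2$.

\begin{theorem}\label{th:lowr}
Under Assumptions A.1, A.3 and A.4, $\mathcal R^*\ge cA(A^2n)^{-\rho}$. If a sparse point is active, then $\mathcal R^*\ge cA(A^2n/\ln n)^{-\rho}$.
\end{theorem}

\begin{theorem}\label{th:upr}
Let Assumptions A.1, A.3 and A.4 hold with $\max_{l\ge2}s_l<R$ and $\min_ls_l\ge\delta_++s_0$. If $\gamma$ is large enough in terms of $p$, $\nu$, $r$ and $s_0$, then
\[
\mathcal R(\widehat f)\le CA\begin{cases}
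(A^2n)^{-\rho}&\text{if exactly one point is active and it is dense},\\
(A^2n/\ln n)^{-\rho}&\text{if all active points are sparse and have the same }j,\\
(A^2n/\ln n)^{-\rho}(\ln n)^{2r}&\text{in all cases}.
\end{cases}
\]
\end{theorem}

\begin{remark}\rm
The gains from different directions add up. At the point $(e_1,0,0)$ one has $S=s_1$ and $T=2s_1+2\nu+\alpha_1-\sum_{l:\kappa_l<\infty}(1-\alpha_l)$.
\end{remark}

\section{Proofs.}

We work in dimension $r$ and return to $r=2$ in Section 6.3. We use the following standard properties of the periodized Meyer basis (Meyer (1992), Chapters 2 and 3). They hold for $1\le p\le\infty$.
\begin{itemize}
\item If $\psi_{j,k,m}\ne0$, then $|m|\le2^{j+1}$, and $|m|\ge2^j/3$ when $j\ge1$.
\item $\|\sum_ka_k2^{-j/2}\psi_{j,k}\|_p\asymp(2^{-j}\sum_k|a_k|^p)^{1/p}$.
\item The orthogonal projections $\Delta_j$ onto the levels, and their partial sums, are uniformly bounded on $L^p$. For $j\ge1$ and every $R$, $\|\Delta_jh\|_p\le C2^{-jR}\|h^{(R)}\|_p$.
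\end{itemize}
For a vector $j$, let $\Delta_j$ be the tensor product projection. The norm in Assumption A.3 is then equivalent to $\|(2^{s\cdot j}\|\Delta_jf\|_\pi)_j\|_{\ell_q}$.

Let $\mathcal F$ denote the Fourier transform of a function extended by zero. For a function $\Phi$ of $x$, put
\[
Q(\Phi)=\int|\mathcal F\Phi|^2\prod_{l\ge2}|\xi_l|^{-b_l}d\xi,\qquad
Q^*(\Phi)=\int|\mathcal F\Phi|^2\prod_{l\ge2}|\xi_l|^{b_l}d\xi .
\]
Let $\mathbb P_f$ be the law of $Y$, and let $\KL$ denote the Kullback divergence.

\begin{lemma}\label{lem:noise}
For real $h,f\in L^2(U)$,
\begin{equation}\label{noise}
\Var\int_Uh\,dB^\alpha\asymp\sum_m\lm^{-b_1}Q(h_m),\qquad
\KL(\mathbb P_f,\mathbb P_0)\le Cn\sum_m\lm^{b_1}Q^*(g_mf_m).
\end{equation}
\end{lemma}
{\bf Proof.} We first recall why, for $0\le b<1$ and $h\in L^2[0,1]$,
\begin{equation}\label{per}
\int_\RR|\mathcal Fh(\xi)|^2|\xi|^{-b}d\xi\asymp\sum_m\lm^{-b}|h_m|^2 .
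\end{equation}
For $b=0$ this is Parseval's identity, so let $b>0$. Testing $h$ against a smooth cut-off of $\chi(\xi\,\cdot)$ gives $\sup_{|\xi|\le1}|\mathcal Fh|\le C\|h\|_{H^{-b/2}(\RR)}$. Since $|\xi|^{-b}$ is integrable near $0$, the left side of \eqref{per} is equivalent to $\|h\|^2_{H^{-b/2}(\RR)}$. The two sides are thus equivalent to the squared dual norms of $H^{b/2}(0,1)$ and of the periodic space $H^{b/2}$.

The squared norms of these two spaces are equivalent to
\[
\|u\|_2^2+\iint|u(x)-u(y)|^2\dist(x,y)^{-1-b}\,dx\,dy,
\]
with the ordinary and the circular distance respectively. The two expressions differ by at most $C\int|u|^2\min(x,1-x)^{-b}dx$. As $b/2<1/2$, Hardy's inequality (Lions and Magenes (1972), Chapter 1, Theorem 11.2) bounds this integral by $C\|u\|^2_{H^{b/2}(0,1)}$. This proves \eqref{per}.

The variance in \eqref{noise} equals $c\int|\mathcal Fh|^2\prod_{l\ge1}|\xi_l|^{-b_l}d\xi$. Applying \eqref{per} in $t$ for each fixed $(\xi_2,\dots,\xi_r)$ gives the first relation. By the Cameron--Martin theorem,
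\begin{equation}\label{CM}
\KL(\mathbb P_f,\mathbb P_0)=\frac n2\,\sup_{h\neq0}\frac{\big(\int(g*f)h\big)^2}{\Var\int h\,dB^\alpha}.
\end{equation}
Since $\int(g*f)h=\sum_m\int g_mf_m\overline{h_m}\,dx$, the second relation follows from the first and the Cauchy--Schwarz inequality. $\Box$

\subsection{Proof of the lower bounds.}

We use Theorem 2.5 of Tsybakov (2009) in the following form.

\begin{lemma}\label{lem:fano}
Suppose that $B^s_{\pi,q}(A)$ contains $0$ and $K\ge2$ further functions, and that these $K+1$ functions are at mutual $L^p$-distances at least $\varrho$. If $\KL(\mathbb P_f,\mathbb P_0)\le(\ln K)/16$ for each of them, then $\mathcal R^*\ge c\varrho$ with an absolute constant $c>0$.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{th:lowr}.} Let $v^0=(j^0,i^0,w^0)$ be active. The points $(e_l,e_l,1)$ and $(e_l,0,1)$ are both sparse and have the same $S$ and $T$. We may therefore assume that $|j^0|>|i^0|$.

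Put $L=\log_2(A^2n)$ if $v^0$ is dense, and $L=\log_2(A^2n/\ln n)$ if it is sparse. Let $(j,i)$ be the coordinatewise integer part of $L(j^0,i^0)/T(v^0)$. Put $w=|i|$ in the dense case and $w=|j|$ in the sparse case. Then $v=(j,i,w)$ and $N=2^{|j|-|i|}$ satisfy
\begin{equation}\label{round}
T(v)=L+O(1),\qquad S(v)=\rho L+O(1),\qquad \ln N\asymp\ln n .
\end{equation}

\underline{\bf Test functions.} For $l\ge2$, let $x^0_l\in[0,1]$ be a zero of $P_l$ of multiplicity $\kappa_l-1$, or any point if $\kappa_l\in\{1,\infty\}$. If $\kappa_l<\infty$, then
\begin{equation}\label{flat}
|\partial_l^k\tau(x)|\le C|x_l-x_l^0|^{(\kappa_l-k)_+},\qquad 1\le k\le r .
\end{equation}
Let $E_l\ni x_l^0$ be a dyadic interval of length $2^{-i_l}$. There are $N$ pairs $(k_1,I)$ with $0\le k_1<2^{j_1}$ and dyadic $I_l\subset E_l$ of length $2^{-j_l}$. For $\eta\in\{0,1\}^N$ with $|\eta|\le2^{|j|-w}$, put
\[
f^\eta=\theta\sum_{k_1,I}\eta_{k_1,I}\,2^{-j_1/2}\psi_{j_1,k_1}(t)\prod_{l\ge2}\phi_{I_l}(x_l),\qquad
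\theta=c_0A2^{-s\cdot j+w/\pi}.
\]
The bumps in $x$ have disjoint supports, so for $\eta\neq\eta'$
\begin{equation}\label{sep}
\|f^\eta-f^{\eta'}\|_p\asymp\theta\,\big(2^{-|j|}|\eta-\eta'|\big)^{1/p}.
\end{equation}
In the same way $\|f^\eta\|_\pi\le Cc_0A2^{-s\cdot j}$, and each derivative in $x_l$ multiplies this bound by $C2^{j_l}$. Fix an integer $R'>\max_ls_l$. Then $\Delta_{j'}f^\eta=0$ unless $j_1'=j_1$, and
\[
\|\Delta_{j'}f^\eta\|_\pi\le Cc_0A2^{-s\cdot j}\prod_{l\ge2}\min\{1,2^{R'(j_l-j'_l)}\}.
\]
Since $0<s_l<R'$, we get $\sum_{j'}2^{s\cdot j'}\|\Delta_{j'}f^\eta\|_\pi\le Cc_0A$. Thus $f^\eta\in B^s_{\pi,q}(A)$ if $c_0$ is small.

\underline{\bf The Kullback divergence.} Let $|m|\le2^{j_1+1}$. If $\kappa_l<\infty$, then \eqref{flat} gives, on $\prod_lE_l$,
\[
|m\,\partial_l^k\tau|\le C2^{j_1-(\kappa_l-1)i_l}\,2^{(k-1)i_l}\le C2^{kM_l},\qquad 1\le k\le r .
\]
If $\kappa_l=\infty$, the left side is zero. In both cases $|\partial_l^kg_m|\le C\lm^{-\nu}2^{kM_l}$ on $\prod_lE_l$ for $0\le k\le r$.

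Put $\tilde\eta_{m,I}=\sum_{k_1}\eta_{k_1,I}\psi_{j_1,k_1,m}$. By orthonormality, $\sum_{m,I}|\tilde\eta_{m,I}|^2=|\eta|$. As $j_l\le M_l$, the Leibniz rule gives
\[
\|\partial_l^k(g_mf^\eta_m)\|_2^2\le C2^{2kM_l}\,\theta^22^{-2\nu j_1-|j|}\sum_I|\tilde\eta_{m,I}|^2,\qquad 0\le k\le r .
\]
Since $\sum_lb_l\le2r$, we also have
\[
\prod_{l\ge2}|\xi_l|^{b_l}\le2^{\sum_{l\ge2}b_lM_l}\Big(1+\sum_{l\ge2}|2^{-M_l}\xi_l|^{2r}\Big).
\]
The function $g_mf^\eta_m$ has compact support in the open cube. Plancherel's theorem, \eqref{noise} and \eqref{round} therefore give
\begin{equation}\label{KL}
\KL(\mathbb P_{f^\eta},\mathbb P_0)\le Cn\theta^22^{-D(j,i)}|\eta|=Cc_0^2A^2n2^{-T(v)}|\eta|\le Cc_0^2A^2n2^{-L}|\eta| .
\end{equation}

\underline{\bf The dense case.} Every $\eta\in\{0,1\}^N$ is allowed. The Varshamov--Gilbert lemma (Tsybakov (2009), Lemma 2.9) provides the zero vector and $K\ge2^{N/8}$ further vectors, at mutual Hamming distances at least $N/8$. The right side of \eqref{KL} is at most $Cc_0^2N$.

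\underline{\bf The sparse case.} Take the zero vector and the $K=N$ unit vectors. The right side of \eqref{KL} is at most $Cc_0^2\ln n\le C'c_0^2\ln N$.

In both cases the divergences are at most $(\ln K)/16$ for small $c_0$. By \eqref{sep}, the mutual distances are at least $c\theta2^{-w/p}=cc_0A2^{-S(v)}$. Lemma \ref{lem:fano} and \eqref{round} give $\mathcal R^*\ge cA2^{-\rho L}$. $\Box$

\subsection{Proof of the upper bounds.}

We begin with two facts about the univariate functions $\varphi_{I,d}$. Let $|I|=2^{-j}$, and let $I$ have depth $i$. The function $\varphi_{I,d}$ is a polynomial times $\phi_{I^*}$ plus a polynomial times $\phi_{(I^+)^*}$, so it is supported in the interior of $I^+$. Up to scaling, these intervals have only finitely many relative positions. Hence
\begin{equation}\label{phi}
|\varphi_{I,d}^{(k)}|\le C2^{(k+1)j}\quad(0\le k\le r),\qquad
c2^{-i}\le\dist(x,Z)\le3\cdot2^{-i}\quad\text{on }\operatorname{supp}\varphi_{I,d}.
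\end{equation}
The lower bound on the distance follows from the choice of $I^*$ and $(I^+)^*$ when $i\ge j-2$. When $i\le j-3$, it follows from $\dist(I^+,Z)\ge2^{-i-1}-2^{-j}\ge2^{-i-2}$.

\medskip\noindent
{\bf Proof of Lemma \ref{lem:var}.} \underline{Step 1: an oscillatory integral.} Let $(j_1,k_1,I,d)\in G_{j,i}$, let $\psi_{j_1,k_1,m}\ne0$, and put $\Phi=\varphi_{I,d}/\overline{g_m}$. We claim that
\begin{equation}\label{osc}
Q(\Phi)\le C2^{2\nu j_1}\prod_{l\ge2}2^{j_l-b_lM_l}.
\end{equation}
By \eqref{kernel} and \eqref{phi}, $\Phi=2^{\nu j_1+|j|-j_1}a(x)\chi(-m\tau(x))$, where $|\partial_l^ka|\le C2^{kj_l}$ for $k\le r$. Also $\|\Phi\|_1\le C2^{\nu j_1}$. Let $\mathcal L=\{l\ge2:b_l>0\}$. The Fourier transform of the Riesz kernel gives
\begin{equation}\label{riesz}
Q(\Phi)=c\int\overline{\Phi(x)}\int_{\RR^{\mathcal L}}\Phi(x+y)\prod_{l\in\mathcal L}|y_l|^{b_l-1}\,dy\,dx ,
\end{equation}
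where the inner integral means $\Phi(x)$ if $\mathcal L$ is empty. It is therefore enough to show that, for $x\in\operatorname{supp}a$,
\[
X:=\int a(x+y)\chi(-m\tau(x+y))\prod_{l\in\mathcal L}|y_l|^{b_l-1}dy
\quad\text{satisfies}\quad |X|\le C\prod_{l\in\mathcal L}2^{-b_lM_l}.
\]
Insert a smooth dyadic partition of unity in each $y_l$. This writes $X=\sum_\mu X_\mu$, where $\mu\in\mathbb Z^{\mathcal L}$ and $X_\mu$ is an integral over $2^{-\mu_l-1}\le|y_l|\le2^{-\mu_l+1}$. Since $|y_l|\le2^{1-j_l}$ on the support, only terms with all $\mu_l\ge j_l-2$ occur. For each $l\in\mathcal L$ we show that
\begin{equation}\label{piece}
|X_\mu|\le C2^{-r(M_l-\mu_l)_+}\prod_{l'\in\mathcal L}2^{-b_{l'}\mu_{l'}} .
\end{equation}
If $M_l=j_l$ or $\mu_l\ge M_l$, this follows by taking absolute values.

Otherwise $M_l=j_1-(\kappa_l-1)i_l>0$, so $|m|\ge2^{j_1}/3$. On $[0,1]$ we have $|P_l|\ge c\dist(\cdot,Z_l)^{\kappa_l-1}$ and $|(1/P_l)^{(k)}|\le C\dist(\cdot,Z_l)^{-k}/|P_l|$. By \eqref{phi}, the function $\Gamma=1/(m\,\partial_l\tau)$ thus satisfies
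\[
|\partial_l^k\Gamma|\le C2^{-M_l}2^{ki_l}\quad\text{on }\operatorname{supp}a,\qquad 0\le k\le r .
\]
Integrate by parts $r$ times in $y_l$. There are no boundary terms. Up to a constant, each step applies the operator $\partial_l(\Gamma\,\cdot)$ to the amplitude. Since $i_l\le j_l\le\mu_l+2$, each step contributes a factor $C2^{\mu_l-M_l}$. This proves \eqref{piece}.

Apply \eqref{piece} with the $l$ that maximizes $M_l-\mu_l$. Since $\#\mathcal L\le r$ and $0<b_l<1$,
\[
|X|\le C\prod_{l\in\mathcal L}\ \sum_{\mu_l\in\mathbb Z}2^{-b_l\mu_l-(M_l-\mu_l)_+}\le C\prod_{l\in\mathcal L}2^{-b_lM_l}.
\]
This proves \eqref{osc}.

\underline{Step 2: variances.} Let $h=\sum_{\om\in G_{j,i}}a_\om h^\om$ with real $a_\om$. Then
\[
h_m=2^{j_1/2}\sum_{I,d}\tilde a_{m,I,d}\,\frac{\varphi_{I,d}}{\overline{g_m}},\qquad
\tilde a_{m,I,d}=\sum_{k_1}a_\om\psi_{j_1,k_1,m},\qquad
\sum_m|\tilde a_{m,I,d}|^2=\sum_{k_1}a_\om^2 .
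\]
If only one pair $(I,d)$ is involved, \eqref{noise} and \eqref{osc} give
\begin{equation}\label{one}
\Var\int h\,dB^\alpha\le C_12^{D(j,i)}\sum_\om a_\om^2 .
\end{equation}
This defines $C_1$ and proves that $\Var z_\om\le1$.

\underline{Step 3: the operator norm.} Write $N=N_{j,i}$. The block involves at most $N2^{-j_1}$ pairs $(I,d)$. By \eqref{one} and the Cauchy--Schwarz inequality, $\|\Sigma\|\le N2^{-j_1}$.

For a second bound, note that by \eqref{phi} each $h_m$ is supported in a product of sets of measures at most $C2^{-i_l}$. Since $\sup_x\int_E|x-y|^{b-1}dy\le C|E|^b$ for $0<b<1$, Schur's test in \eqref{riesz} gives $Q(h_m)\le C\|h_m\|_2^2\prod_{l\ge2}2^{-b_li_l}$. The supports of the $\varphi_{I,d}$ have bounded overlap, so
\[
\sum_m\|h_m\|_2^2\le C2^{2\nu j_1+|j|}\sum_\om a_\om^2 .
\]
Using \eqref{noise} and $M_l\le j_1+j_l$, we obtain
\[
\|\Sigma\|\le C\prod_{l\ge2}2^{b_l(M_l-i_l)}\le C2^{(r-1)j_1}N^{1-\alpha_*}.
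\]
The geometric mean of the two bounds, with weights $(r-1)/r$ and $1/r$, is $CN^{1-\alpha_*/r}$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:coef}.} The norm equivalence follows from the one for Meyer wavelets in $t$, together with the equivalence of norms on polynomials of bounded degree on each dyadic box.

In one variable, let $\mathcal P_jh=\sum_{|I|=2^{-j}}\II_I\Pi_Ih$ and $\mathcal P_{-1}=0$. Since $\sup_I|\Pi_Ih|\le C|I|^{-1}\int_I|h|$, these operators are uniformly bounded on every $L^\pi$. They reproduce polynomials of degree less than $R$, so Taylor's formula gives $\|h-\mathcal P_jh\|_\pi\le C2^{-jR}\|h^{(R)}\|_\pi$. By Bernstein's inequality, $\mathcal P_j-\mathcal P_{j-1}$ has $L^\pi$-norm at most $C\min\{1,2^{R(j'-j)}\}$ on trigonometric polynomials of degree at most $2^{j'+1}$.

The function $f^{(j)}=\sum_{\om\in\Omega_j}\beta_\om\Psi_\om$ is obtained from $f$ by applying $\Delta_{j_1}$ in $t$ and $\mathcal P_{j_l}-\mathcal P_{j_l-1}$ in each $x_l$. Write $f=\sum_{j'}\Delta_{j'}f$ and apply the last bound one variable at a time. As $0<s_l<R$,
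\[
\|f^{(j)}\|_\pi\le CA\sum_{j':\,j_1'=j_1}2^{-s\cdot j'}\prod_{l\ge2}\min\{1,2^{R(j'_l-j_l)}\}\le CA2^{-s\cdot j}.
\]
This is the bound on $\beta$. Comparing the $\ell_\pi$- and $\ell_p$-norms gives
\begin{equation}\label{tail}
\|f^{(j)}\|_p\le CA2^{-s\cdot j+\delta_+|j|},
\end{equation}
so $\sum_jf^{(j)}$ converges absolutely in $L^p$. Its partial sums over cubes of indices are given by operators that are uniformly bounded on $L^1$ and converge to the identity on trigonometric polynomials. Hence the sum is $f$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:dev}.} There are at most $Cn^{2/s_0}$ indices with $|j|\le J$, and $\Pr(|z_\om|>2\Lambda)\le2n^{-2\gamma^2}$. It remains to treat $2\le\lambda<\Lambda$ in a large block.

Put $N=N_{j,i}$ and $H=\big(\sum_{\om\in G_{j,i}}(|z_\om|-\lambda)_+^2\big)^{1/2}$. A centred Gaussian variable $z$ of variance at most one has $\EE(|z|-\lambda)_+^2\le e^{-\lambda^2/2}\le e^{-\lambda}$. Hence $\EE H\le(Ne^{-\lambda})^{1/2}$. If more than $Ne^{-\lambda}$ of the $|z_\om|$ exceed $2\lambda$, then $H>2(Ne^{-\lambda})^{1/2}$.

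The variable $H$ is a $1$-Lipschitz function of $z$. By Gaussian concentration and Lemma \ref{lem:var}, the last event has probability at most
\[
\exp\Big(-\frac{Ne^{-\lambda}}{2\|\Sigma\|}\Big)\le\exp\big(-cN^{\alpha_*/r}e^{-\Lambda}\big).
\]
Since $\log_2N\ge(\ln n)^{2/3}$ and $\Lambda=O(\sqrt{\ln n})$, this decays faster than any power of $n$. A union bound finishes the proof. $\Box$

\medskip
The next lemma describes the threshold rule in one block.

\begin{lemma}\label{lem:oracle}
Let $|j|\le J$, $G=G_{j,i}$ and $\sigma=\sigma_{j,i}$, and let $\hat\beta_\om$ be the thresholded coefficients in \eqref{est}. On $\mathcal E$,
\begin{equation}\label{or1}
\|\hat\beta-\beta\|_{p,G}\le C\|\min(|\beta|,\Lambda\sigma)\|_{p,G}.
\end{equation}
Suppose also that $p<\infty$, that $\lambda_0\ge2$ is an integer, and that $G$ is large or $\lambda_0\ge\Lambda$. Then, on $\mathcal E$,
\begin{equation}\label{or2}
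\|\hat\beta-\beta\|_{p,G}\le C\lambda_0\|\min(|\beta|,\sigma)\|_{p,G}+C\sigma2^{-|i|/p}e^{-\lambda_0/(2p)}.
\end{equation}
\end{lemma}
{\bf Proof.} Scale so that $\sigma=1$, and write $N=N_{j,i}$ and $\hat\lambda=\hat\lambda_{j,i}$. All sums and counts are over $G$.

Suppose that $|z_\om|\le2\hat\lambda$. If the coefficient is kept, then $|\beta_\om|>2\hat\lambda\ge|z_\om|$. If it is discarded, then $|\beta_\om|\le6\hat\lambda$. Either way its error is at most $\min(|\beta_\om|,6\hat\lambda)$. If instead $|z_\om|>2\hat\lambda$, the error is at most $|z_\om|+4\hat\lambda\le3|z_\om|$. On $\mathcal E$ the second case does not occur when $\hat\lambda=\Lambda$. This settles $p=\infty$.

Let $p<\infty$. If $\hat\lambda<\Lambda$, then \eqref{rule} and $\mathcal E$ give $\#\{|\beta_\om|>2\hat\lambda\}\ge Ne^{-\hat\lambda}$. Therefore
\[
\sum|z_\om|^p\,\II(|z_\om|>2\hat\lambda)\le\sum_{\lambda\ge\hat\lambda}(2\lambda+2)^pNe^{-\lambda}\le C\hat\lambda^pNe^{-\hat\lambda}\le C\sum\min(|\beta_\om|,\hat\lambda)^p .
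\]
So in all cases $\sum|\hat\beta_\om-\beta_\om|^p\le C\sum\min(|\beta_\om|,6\hat\lambda)^p$. This gives \eqref{or1}, and also \eqref{or2} when $\lambda_0\ge\Lambda$.

Finally, let $G$ be large. For $2\le\lambda<\hat\lambda$, inequality \eqref{rule} fails, so $\#\{|\beta_\om|>6\lambda\}\le3Ne^{-\lambda}$ on $\mathcal E$. Hence
\[
\sum\min(|\beta_\om|,6\hat\lambda)^p\le\sum\min(|\beta_\om|,6\lambda_0)^p+\sum_{\lambda\ge\lambda_0}(6\lambda+6)^p\,3Ne^{-\lambda}.
\]
The right side is at most $C\lambda_0^p\sum\min(|\beta_\om|,1)^p+CNe^{-\lambda_0/2}$, which gives \eqref{or2}. $\Box$

\medskip
The bias--variance balance is expressed by the function
\[
F_L(v)=S(v)+\tfrac12\,(L-T(v))_+,\qquad L>0 .
\]
Let $\mathcal M$ be the convex hull of the points $u/T(u)$ with $u\in\mathcal V$ active.

\begin{lemma}\label{lem:lp}
Let $v=(j,i,w)\in\mathcal C$, and assume that $w=|j|$ if $p=\infty$. Then
\[
F_L(v)\ge\rho L+c\,\dist(v,L\mathcal M),
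\]
where $c>0$ does not depend on $v$ or $L$.
\end{lemma}
{\bf Proof.} We first find weights $\mu_u\ge0$ such that
\begin{equation}\label{dec}
v=\sum_{u\in\mathcal V}\mu_uu,\qquad T(v)=\sum_{u\in\mathcal V}\mu_uT(u).
\end{equation}
Fix $l\ge2$, and regard $M_l$ as a positively homogeneous function of $(j_1,j_l,i_l)$. We claim that this triple is a nonnegative combination of $(0,1,0)$, $(0,1,1)$ and the vectors $(1,a)$, $a\in\mathcal A_l$, and that $M_l$ is additive along the combination.

If $\kappa_l=\infty$, use the weights $j_l-i_l$, $i_l$ and $j_1$ respectively. If $\kappa_l<\infty$, put $y=j_l+(\kappa_l-1)i_l$. When $y\le j_1$,
\[
(j_1,j_l,i_l)=(j_1-y)(1,0,0)+(j_l-i_l)(1,1,0)+\kappa_li_l\,(1,1/\kappa_l,1/\kappa_l).
\]
The values of $M_l$ at these three vectors are $1$, $1$ and $1/\kappa_l$. Their weighted sum is $j_1-(\kappa_l-1)i_l$, which equals $M_l$. When $y>j_1$, put $\vartheta=j_1/y$. Apply the previous case to $(j_1,\vartheta j_l,\vartheta i_l)$, where $M_l=\vartheta j_l$. Write the remainder as $(1-\vartheta)[(j_l-i_l)(0,1,0)+i_l(0,1,1)]$. The weighted values add up to $j_l$, which again equals $M_l$. The claim follows.

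For each $l$, the weights $\mu_{l,a}$ of the vectors $(1,a)$ sum to $j_1$. Give the base point indexed by $(a_2,\dots,a_r)$ the weight $j_1\prod_l(\mu_{l,a_l}/j_1)$, or $0$ if $j_1=0$. Give $(e_l,0)$ and $(e_l,e_l)$ the weights of $(0,1,0)$ and $(0,1,1)$. This represents $(j,i)$ as a combination of base points along which $D$ is additive.

Now write $w=(1-\vartheta')|i|+\vartheta'|j|$ with $\vartheta'\in[0,1]$, taking $\vartheta'=1$ if $w=|j|$. Split the weight of each base point between its two values of $w$ in the proportions $1-\vartheta'$ and $\vartheta'$. This gives \eqref{dec}.

Since $S$ is linear,
\[
F_L(v)-\rho L=\sum_u\mu_u\big(S(u)-\rho T(u)\big)+\rho\,(T(v)-L)_++(\tfrac12-\rho)(L-T(v))_+ .
\]
The difference $S(u)-\rho T(u)$ is zero for active $u$ and positive otherwise, and $0<\rho<1/2$. The right side is therefore at least $cV$, where $V=\sum_{u\text{ inactive}}\mu_u+|T(v)-L|$.

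Put $v'=\sum_{u\text{ active}}\mu_uu$ and $L'=\sum_{u\text{ active}}\mu_uT(u)$. Then $v'\in L'\mathcal M$ and $|v-v'|+|L-L'|\le CV$. As $\mathcal M$ is bounded, $\dist(v,L\mathcal M)\le CV$. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:upr}.} By \eqref{tail}, the levels $|j|>J$ contribute at most $CAn^{-1/2}$.

At the other levels we always have $|\hat\beta_\om-\beta_\om|\le\sigma_{j,i}(|z_\om|+4\Lambda)$. There are at most $Cn^{2/s_0}$ such indices, with $\|\Psi_\om\|_\infty\le C$ and $\sigma_{j,i}\le Cn^{(\nu+1)/s_0}$. By Lemma \ref{lem:dev} and the Cauchy--Schwarz inequality, the event $\mathcal E^c$ contributes at most $n^{-1/2}$ when $\gamma$ is large.

Both terms are negligible because $\rho<1/2$. By Lemma \ref{lem:coef}, it remains to bound, on $\mathcal E$,
\[
\mathcal S=\sum_{|j|\le J}\|\hat\beta-\beta\|_{p,\Omega_j}.
\]
Put $\lambda_*=1$ for the first bound of the theorem and $\lambda_*=\Lambda$ for the other two. Let $L=\log_2(A^2n/\lambda_*^2)$, so that $\lambda_*\sigma_{j,i}=C_1^{1/2}A2^{(D(j,i)-L)/2}$.

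For $\om\in G_{j,i}$, let $w(\om)$ be the smallest integer $w\ge|i|$ with $|\beta_\om|\le C_2A2^{-s\cdot j+w/\pi}$. By Lemma \ref{lem:coef}, $w(\om)\le|j|$. For $w(\om)\le w\le|j|$, the definitions of $S$ and $T$ give
\begin{equation}\label{size}
\min(|\beta_\om|,\lambda_*\sigma_{j,i})\le CA\,2^{w/p-F_L(j,i,w)}.
\end{equation}
If $w(\om)=w$ exceeds the value of $|i|$ for $\om$, then $\pi<\infty$ and $|\beta_\om|>C_2A2^{-s\cdot j+(w-1)/\pi}$. By Markov's inequality, the whole level $\Omega_j$ has at most $2^{|j|-w+1}$ such indices. The other indices with $w(\om)=w$ lie in blocks with $|i|=w$. There are at most $(1+|j|-w)^r$ of these blocks, because $0\le j_l-i_l\le|j|-w$. Hence
\begin{equation}\label{count}
\begin{split}
\#\{\om\in G_{j,i}:w(\om)=w\}&\le C2^{|j|-w},\\
\#\{\om\in\Omega_j:w(\om)=w\}&\le C(1+|j|-w)^r2^{|j|-w}.
\end{split}
\end{equation}
For $p<\infty$, \eqref{size} and the first line of \eqref{count} give
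\begin{equation}\label{block}
\|\min(|\beta|,\lambda_*\sigma_{j,i})\|_{p,G_{j,i}}\le CA\sum_{w=|i|}^{|j|}2^{-F_L(j,i,w)}.
\end{equation}
For $p=\infty$, \eqref{or1} and \eqref{size} with $w=|j|$ give
\begin{equation}\label{sup}
\|\hat\beta-\beta\|_{\infty,\Omega_j}\le CA\max_i2^{-F_L(j,i,|j|)}.
\end{equation}

\underline{Case 1: one active point, which is dense.} Here $p<\infty$, and $L\mathcal M$ is a single point $v^*=(j^*,i^*,|i^*|)$. It satisfies $T(v^*)=L$, $S(v^*)=\rho L$ and $|j^*|-|i^*|\ge c\ln n$.

Put $\Xi=|j-j^*|+|i-i^*|$. In $G_{j,i}$, use \eqref{or2} with $\lambda_0=\lceil C_3(1+\Xi)\rceil$, where $C_3\ge2$ is chosen below. This is allowed in every block, since a block that is not large has $\Xi\ge c\ln n-(\ln n)^{2/3}\ge\Lambda$.

By \eqref{block} and Lemma \ref{lem:lp}, the first terms in \eqref{or2} add up to at most
\[
CA2^{-\rho L}\sum_v(1+|v-v^*|)\,2^{-c|v-v^*|}\le CA2^{-\rho L},
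\]
where $v$ runs over integer vectors.

The function $(D(j,i)-L)/2-|i|/p$ is Lipschitz. At $(j^*,i^*)$ it equals $(T(v^*)-L)/2-S(v^*)=-\rho L$. The second term in \eqref{or2} is therefore at most $CA2^{-\rho L}2^{C_4\Xi}e^{-C_3\Xi/(2p)}$, with $C_4$ independent of $C_3$. For large $C_3$, these terms also add up to at most $CA2^{-\rho L}$. Thus $\mathcal S\le CA(A^2n)^{-\rho}$.

\underline{Case 2: all active points are sparse and have the same $j$.} The active points then share the values of $w$, $S$ and $T=S/\rho$. So all points of $L\mathcal M$ have the same coordinates $j^*$ and $w^*=|j^*|$.

Put $\Xi=|j-j^*|+|w-w^*|$. Then $|j|-w\le\Xi$, and Lemma \ref{lem:lp} gives $F_L(j,i,w)\ge\rho L+c\,\Xi$ for every $i$. For $p<\infty$, combine \eqref{or1}, \eqref{size} and the second line of \eqref{count} to get
\[
\mathcal S\le CA2^{-\rho L}\sum_{j,w}(1+\Xi)^r2^{-c\Xi}\le CA2^{-\rho L}.
\]
For $p=\infty$, the same bound follows from \eqref{sup}. It remains to note that $2^L\asymp A^2n/\ln n$.

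\underline{Case 3: the general bound.} There are at most $C(\ln n)^{2r}$ integer points $(j,i,w)\in\mathcal C$ with $|j|\le J$. By Lemma \ref{lem:lp}, every term $2^{-F_L}$ in \eqref{block} or \eqref{sup} is at most $2^{-\rho L}$. With \eqref{or1}, this gives $\mathcal S\le CA2^{-\rho L}(\ln n)^{2r}$. $\Box$

\subsection{Proof of the two-dimensional statements.}

{\bf Proof of Theorems \ref{th:low} and \ref{th:up}.} Let $r=2$, and use the coordinates $(j_1,j_2,i_2,w)$. Rows 1--7 of the table are the values of $(S,T)$ at the following points of $\mathcal V$, in this order:
\[
\begin{gathered}
(0,1,0,0),\quad(1,\tfrac1\kappa,\tfrac1\kappa,\tfrac1\kappa),\quad(1,0,0,0),\quad(1,1,0,0),\\
(0,1,0,1),\quad(1,\tfrac1\kappa,\tfrac1\kappa,1+\tfrac1\kappa),\quad(1,0,0,1).
\end{gathered}
\]
The same deletions apply when $\kappa=\infty$ or $p=\infty$.

The set $\mathcal V$ has at most two further points, both sparse. The point $(0,1,1,1)$ has the same $j$, $S$ and $T$ as row 5. If $\kappa<\infty$, there is also $(1,1,0,2)$, whose pair is
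\[
\mathbf t'+\mathbf x'=(\mathbf t'+\mathbf x'/\kappa)+(1-1/\kappa)\mathbf x' .
\]
This point does not increase $\max T/S$. It is active only if rows 5 and 6 are both active, or if $\kappa=1$ and row 6 is active. In the latter case it has the same $j$ as row 6. Theorems \ref{th:low} and \ref{th:up} now follow from Theorems \ref{th:lowr} and \ref{th:upr}. $\Box$

\medskip\noindent
{\bf Proof of Corollary \ref{cor}.} (i) If $p=\infty$, ignore $\mathbf t$, $\mathbf x$ and the dense rows in what follows. The linear form $T-S/\rho_\infty$ is nonpositive at $\mathbf t$, $\mathbf x$, $\mathbf t'$ and $\mathbf x'$. It is therefore nonpositive at every row, so $\rho_\kappa\ge\rho_\infty$.

If $b_2>0$ and the form is negative at $\mathbf x$ and $\mathbf x'$, it is negative at every row, and the inequality is strict. If it vanishes at $\mathbf x$ or $\mathbf x'$, then row 1 or row 5 gives equality. If $b_2=0$, all four pairs are rows of the table, which again gives equality.

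(ii) The upper bound uses Assumptions A.1 and A.2 only in the proof of Lemma \ref{lem:var}. When $M_2=j_2$, that proof involves no integration by parts and needs only $|g_m(x)|\ge c\lm^{-\nu}$.

(iii) The upper bound follows from (ii). The proof of the lower bound uses Assumption A.2 only through \eqref{flat}. At a zero of infinite order, \eqref{flat} holds for every finite $\kappa$. Thus $\mathcal R^*\ge c_\kappa A(A^2n)^{-\rho_\kappa}$ for every such $\kappa$. As $\kappa\to\infty$, rows 1, 2, 5 and 6 converge to the rows for $\kappa=\infty$. Together with (i), this gives $\rho_\kappa\to\rho_\infty$. $\Box$

\medskip\noindent
{\bf Proof of Remarks \ref{rem:mult} and \ref{rem:log}.} Applying \eqref{per} in both variables gives
\begin{equation}\label{diag}
\Var\int h\,dB^\alpha\asymp\sum_{m_1,m_2}\langle m_1\rangle^{-b_1}\langle m_2\rangle^{-b_2}|\tilde h(m_1,m_2)|^2,
\end{equation}
where $\tilde h$ denotes the bivariate Fourier coefficients.

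The operator in Remark \ref{rem:mult} is convolution with the kernel $g_m=\lm^{-\nu}$, followed by a multiplier $\mathcal U$ whose modulus is bounded above and below. Replace $h^\om$ by $(\mathcal U^*)^{-1}h^\om$, which keeps \eqref{emp} unbiased. By \eqref{diag} and \eqref{CM}, the variances of all linear combinations of the $\tilde\beta_\om$, and all Kullback divergences, change by bounded factors. Both proofs therefore apply with $\kappa=\infty$.

In the setting of Remark \ref{rem:log}, put $L=\log_2(A^2n)$. Here $T(j,0,0)=s\cdot j/\rho$ for all $j$. For a suitable constant $C$, at least $c\ln n$ levels satisfy $|T(j,0,0)-L|\le C$. At these levels, let each Meyer coefficient take the two values $\pm c_0A2^{-s\cdot j-|j|/2}$, and set all other coefficients to zero. For $c_0\le1$ these functions lie in the ball.

By \eqref{CM} and \eqref{diag}, changing one sign gives a Kullback divergence of at most $Cc_0^2$. For small $c_0$, Assouad's lemma (Tsybakov (2009), Theorem 2.12) bounds the minimax squared $L^2$-risk below by a constant times the sum of the squared coefficients. This sum is at least $cA^22^{-2\rho L}\ln n$. For $p\ge2$ the $L^p$-risk dominates the $L^2$-risk, and the claim follows. $\Box$

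\end{document}
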